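\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\N{\mathcal N}\def\X{\mathcal X}
\def\UER{\mathsf{UER}}\def\BER{\mathsf{BER}}\def\op{\mathrm{op}}\def\tr{\operatorname{tr}}\def\ind{\mathbf 1}
\def\ba{\bm a}\def\bc{\bm c}\def\be{\bm e}\def\bff{\bm f}\def\bg{\bm g}\def\bh{\bm h}\def\bp{\bm p}
\def\br{\bm r}\def\bs{\bm s}\def\bu{\bm u}\def\bv{\bm v}\def\bw{\bm w}\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}
\def\bA{\bm A}\def\bB{\bm B}\def\bF{\bm F}\def\bG{\bm G}\def\bI{\bm I}\def\bJ{\bm J}\def\bM{\bm M}
\def\bO{\bm O}\def\bP{\bm P}\def\bQ{\bm Q}\def\bR{\bm R}\def\bT{\bm T}\def\bU{\bm U}\def\bX{\bm X}
\def\bEps{\bm{\mathcal E}}\def\beps{\bm\varepsilon}\def\bxi{\bm\xi}\def\bzeta{\bm\zeta}\def\brho{\bm\rho}
\def\bPhi{\bm\Phi}\def\bPsi{\bm\Psi}\def\bSig{\bm\Sigma}\def\bGam{\bm\Gamma}\def\bDel{\bm\Delta}

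\begin{document}
\title{Coded Many-User Multiple Access with Long Outer Codes:\\ State Evolution in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded CDMA over the Gaussian multiple-access channel with $L$ users, a binary linear outer code of length $d$, and approximate message passing (AMP) decoding. Liu, Hsieh and Venkataramanan showed that state evolution gives the limiting user error rate when $d$ is fixed. We let $d$ grow with $L$. The signatures are Gaussian, either i.i.d.\ or spatially coupled, and the load, noise level and number of iterations are fixed. The denoisers are smooth, symmetric and local, as is a bounded number of belief propagation rounds on a graph of bounded degree. For codes of dual distance at least five, we prove that the channel seen by each user is within $O(\sqrt{d/L})$ in total variation of the memoryless Gaussian channel given by state evolution. State evolution therefore predicts the user error rate of every single-user decision rule when $d=o(L)$. For dual distance at least three, it does so when $d=o(L^{2/3})$. Examples show that neither range can be enlarged under these assumptions. For local decision rules, the expected bit error rate is predicted to within $O(L^{-1/2})$ for all $d$.
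\end{abstract}

\section{Introduction}

In the Gaussian multiple-access channel (GMAC) with $L$ users and $n$ channel uses, the receiver observes the sum of $L$ codewords in white Gaussian noise of variance $\sigma^2$. When $L$ grows with $n$, a scheme is judged by its spectral efficiency, its energy per bit, and the fraction of users whose messages are decoded wrongly \cite{Pol,ZPT}. This fraction is the user error rate ($\UER$). Its mean is the per-user probability of error.

\paragraph{Coded CDMA with AMP decoding}
Liu, Hsieh and Venkataramanan \cite{LHV} proposed an efficient scheme for large payloads. Each user encodes $k$ bits with a linear code of length $d$ and spreads the code bits with a random signature. The receiver runs approximate message passing (AMP) with a denoiser adapted to the code. Their main results \cite[Theorems 1 and 2]{LHV} give the almost sure limits of the $\UER$ and the bit error rate ($\BER$) as $L\to\infty$ with $d$ fixed. The limits are error probabilities of single-user Gaussian channels, whose covariances are computed by a recursion called state evolution (SE).

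\paragraph{Long outer codes}
Good outer codes are long: the experiments in \cite{LHV} include $d=720$ with $L=2000$. A limit at fixed $d$ does not say how the number of users must scale with the codelength. The question is delicate for the $\UER$, since a block decision depends on all $d$ coordinates at once. A perturbation of size $d^{-1/2}$ per coordinate has no effect on the limiting mean squared error, yet it can change a block error probability by a constant. How fast can $d$ grow before SE stops predicting the $\UER$?

\subsection{Main contributions}

We answer this question for the scheme and decoder of \cite{LHV}, with i.i.d.\ or spatially coupled Gaussian signatures. The number of iterations is fixed, and the denoisers are smooth, symmetric and local (Section \ref{sec:ass}).

Theorem \ref{thm:tv} bounds the total variation distance between the joint law of a user's codeword and effective observation and the law given by SE. The bound is $C\sqrt{d/L}$ for codes of dual distance at least five, and $C(\sqrt{d/L}+d^{3/2}/L)$ for dual distance at least three. Theorem \ref{thm:err} deduces that SE predicts the $\UER$ of every measurable single-user decision rule for $d=o(L)$ and $d=o(L^{2/3})$, respectively. For local decision rules it gives the $\BER$ with no restriction on $d$. Theorem \ref{thm:sharp} shows that both ranges for the $\UER$ are best possible for their classes of codes.

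The bounds also hold when the off-diagonal entries of the Jacobian are dropped from the memory term. That simplification is used in the simulations of \cite{LHV}, but is not covered by its theorems.

Our assumptions on the denoisers are stronger than the Lipschitz condition of \cite{LHV}, and our convergence is in mean square rather than almost sure. The assumptions hold for the marginal-MMSE denoiser, and for belief propagation (BP) with bounded degrees and rounds, at every codelength. They hold for the Bayes-optimal denoiser at bounded codelength (Corollary \ref{cor}).

\subsection{Related work}

\paragraph{Coded CDMA}
The reduction of a large CDMA system to single-user channels goes back to analyses of iterative joint decoding \cite{BC} and to the decoupling principle \cite{GV}. Spatially coupled AMP was applied to the many-user GMAC in \cite{HRV} and extended to matrix iterates in \cite{LPV}. BP was used as an AMP denoiser in \cite{Ama}. Dual distance five is known to ensure the Marchenko--Pastur law for a matrix of random codewords, with first-order Reed--Muller codes as counterexamples at dual distance four \cite{XX,CTX}. The same division appears here.

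\paragraph{Approximate Message Passing}
SE was proved in \cite{BM}, and for matrix iterates in \cite{JM}. Finite-sample results include exponential concentration \cite{RV}, the dimension-free Euclidean coupling of Reeves \cite{Ree}, and moment bounds for multi-source matrix models \cite{CC}. Coded multiuser systems with orthogonal AMP are studied in \cite{CYF}. To our knowledge, these works do not control the law of a row in total variation when the row length grows.

Our starting point is the cavity approach of Chen and Tang \cite{CT} and of Bao, Han and Xu \cite{BHX}. Lemma \ref{lem:cav}(a) is a matrix version of \cite[Theorem 2.1]{BHX}, stated in moments and without logarithmic factors. Two further steps give total variation bounds up to $d=o(L)$. First, the conditional covariance of a user's cavity field has $d^2$ entries that fluctuate at scale $L^{-1/2}$, so a direct comparison would need $d=o(\sqrt L)$. We show that these fluctuations average out. Second, we use the channel noise to pass from Euclidean distance to total variation. This step combines the Lusin--Lipschitz argument of Ambrosio, Bru\`e and Trevisan \cite{ABT} with a Gaussian change of variables as in Ramer \cite{Ram}.

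\subsection{Notation}
Let $[L]=\{1,\dots,L\}$. Rows of matrices are written as column vectors. The entrywise product is $\odot$, and $\bv^{\otimes2}=\bv\bv^\top$. For any array, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ is its inner product. The operator norm is $\|\cdot\|_\op$. The standard Gaussian tail function is $Q$.

\section{Concatenated coding scheme}

We recall the scheme of \cite{LHV}, with the symbol energy scaled to one. The outer code, in bipolar form, is a subgroup $\X$ of $(\{\pm1\}^d,\odot)$ of size $2^k$. The codewords $\bx_1,\dots,\bx_L$ are independent and uniform on $\X$, and form the rows of $\bX$. We write $\bar\bx$ for a generic uniform codeword. User $\ell$ has a signature $\ba_\ell\in\R^m$, where $m=n/d$. With $\bA=[\ba_1,\dots,\ba_L]$, the receiver observes
\[
\bm Y=\bA\bX+\bEps\in\R^{m\times d},
\]
where $\bEps$ has i.i.d.\ $\N(0,\sigma^2)$ entries and $\bA,\bX,\bEps$ are independent. The rows of $\bm Y$ and $\bEps$ are $\by_i$ and $\beps_i$.

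The design is specified by a nonnegative $\mathsf R\times\mathsf C$ base matrix $\bm W$ with unit column sums. Split $[m]$ into $\mathsf R$ equal blocks and $[L]$ into $\mathsf C$ equal blocks, with block labels $\mathsf r(i)$ and $\mathsf c(\ell)$. The entries of $\bA$ are independent, with
\[
A_{i\ell}\sim\N(0,V_{i\ell}),\qquad V_{i\ell}=\mathsf R\,W_{\mathsf r(i),\mathsf c(\ell)}/m .
\]
Thus $\sum_iV_{i\ell}=1$. The i.i.d.\ design is the case $\mathsf R=\mathsf C=1$.

\subsection{Assumptions}\label{sec:ass}

The decoder uses deterministic denoisers $\eta_{t,\ell}:\R^d\to\R^d$ that depend on $\ell$ only through its block. Fix a constant $K\ge2$.
\begin{itemize}
\item[(A1)] $\mathsf R,\mathsf C\le K$, and the load $L/m$ and the variance $\sigma^2$ lie in $[1/K,K]$.
\item[(A2)] The code has dual distance at least three. That is, no coordinate is constant on $\X$ and no two coordinates coincide on $\X$.
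\item[(A3)] There is a graph on $[d]$ of maximum degree at most $K$ for which every denoiser $\eta$ is
\begin{itemize}
\item \emph{local}: $[\eta(\bs)]_j$ depends only on the entries of $\bs$ at $j$ and its neighbours;
\item \emph{smooth}: $\eta$ is $C^4$, with partial derivatives of orders one to four bounded by $K$;
\item \emph{symmetric}: $\eta(\bc\odot\bs)=\bc\odot\eta(\bs)$ for all $\bc\in\X$.
\end{itemize}
\end{itemize}
The spectral efficiency is $(L/m)(k/d)$ and $E_b/N_0=d/(2k\sigma^2)$. At a fixed code rate, (A1) keeps both of constant order. Assumption (A2) gives $\E\bar\bx^{\otimes2}=\bI$, which is also how SE is initialized in \cite{LHV}.

Let $\kappa$ be the largest number of pairs $\{j,j'\}$, $j\ne j'$, for which $x_jx_{j'}$ is one and the same function on $\X$, with $\kappa=1$ if $d=1$. Then $\kappa\le d$, and $\kappa=1$ exactly when the dual distance is at least five. Distinct characters of $\X$ are orthonormal, so Cauchy--Schwarz gives
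\begin{equation}\label{eq:kappa}
\E\langle\bM,\bar\bx^{\otimes2}-\bI\rangle^2\le2\kappa\|\bM\|^2\qquad\text{for all }\bM\in\R^{d\times d}.
\end{equation}

\section{AMP decoder and error rates}

Starting from $\bx^0_\ell=\bm0$, and with no memory term at $t=0$, the decoder of \cite{LHV} computes
\begin{align}
\bz_i^t&=\by_i-\sum_\ell A_{i\ell}\bx_\ell^t+\bO_i^{t-1}(\bPhi_i^{t-1})^{-1}\bz_i^{t-1},
&\bO_i^t&=\sum_\ell V_{i\ell}\,\eta_{t,\ell}'(\bs_\ell^t)\,\bT_\ell^t,\label{eq:amp1}\\
\bs_\ell^t&=\bx_\ell^t+\bT_\ell^t\sum_iA_{i\ell}(\bPhi_i^t)^{-1}\bz_i^t,
&\bx_\ell^{t+1}&=\eta_{t,\ell}(\bs_\ell^t).\label{eq:amp2}
\end{align}
Here $\eta'$ is the Jacobian. The \emph{diagonal version} of the decoder replaces $\bO_i^t$ by its diagonal part.

\paragraph{State evolution}
The matrices above are defined by $\bPsi^0_\ell=\bI$ and
\[
\bPhi_i^t=\sigma^2\bI+\sum_\ell V_{i\ell}\bPsi_\ell^t,\quad
\bT_\ell^t=\Big[\sum_iV_{i\ell}(\bPhi_i^t)^{-1}\Big]^{-1},\quad
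\bPsi_\ell^{t+1}=\E\big[\eta_{t,\ell}(\bar\bx+\bg_\ell^t)-\bar\bx\big]^{\otimes2}.
\]
The vectors $\bg_\ell^t\sim\N(\bm0,\bT_\ell^t)$ are independent of one another and of everything else. The matrices depend on $i$ and $\ell$ only through their blocks. From now on, $C$ denotes constants that depend only on $K$ and $t$.

\begin{lem}\label{lem:diag}
Under (A1)--(A3), the matrices $\bPhi_i^t$, $\bT_\ell^t$, $\bPsi_\ell^t$ and $\E\eta_{t,\ell}'(\bar\bx+\bg_\ell^t)$ are diagonal, and $\sigma^2\bI\preceq\bPhi_i^t,\bT_\ell^t\preceq C\bI$.
\end{lem}
\begin{proof}
Use induction on $t$. If $\bT_\ell^t$ is diagonal, multiplying $\bar\bx$ and $\bg_\ell^t$ by a codeword $\bc$ preserves their joint law. By symmetry it multiplies entry $(j,j')$ of $\bPsi_\ell^{t+1}$ and of $\E\eta'_{t,\ell}$ by $c_jc_{j'}$. For $j\ne j'$, (A2) lets us take $c_jc_{j'}=-1$, so these entries vanish. Similarly $\eta(\bm0)=\bm0$, and the bounds follow from locality and smoothness.
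\end{proof}

The SE channel $\bx\mapsto\bx+\bg_\ell^t$ is therefore memoryless. Our main result compares it with the channel produced by the decoder. Put
\[
\delta(x)=\begin{cases}\sqrt{x/L}&\text{if }\kappa\le K,\\ \sqrt{x/L}+x^{3/2}/L&\text{otherwise.}\end{cases}
\]

\begin{thm}[State evolution in total variation]\label{thm:tv}
Assume (A1)--(A3), fix $t\ge0$, and use either version of the decoder. For every set $U$ of at most $K$ users and every set of coordinates $J\subseteq[d]$,
\[
d_{\rm TV}\Big(\big(\bx_\ell,\,[\bs_\ell^t]_J\big)_{\ell\in U},\ \big(\bx_\ell,\,[\bx_\ell+\bg_\ell^t]_J\big)_{\ell\in U}\Big)\le C\,\delta(|J|).
\]
\end{thm}

The first law here is over the signatures, messages and noise. Now let user $\ell$ be decoded as $\hat\bx_\ell=h_\ell(\bs_\ell^t)$, where $h_\ell:\R^d\to\R^d$ is any measurable function. The error rates and their SE predictions are
\begin{align*}
\UER&=\frac1L\sum_\ell\ind\{\hat\bx_\ell\ne\bx_\ell\},&
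p_{\rm U}&=\frac1L\sum_\ell\P\big(h_\ell(\bar\bx+\bg_\ell^t)\ne\bar\bx\big),\\
\BER&=\frac1{Ld}\sum_{\ell,j}\ind\{\hat x_{\ell j}\ne x_{\ell j}\},&
p_{\rm B}&=\frac1{Ld}\sum_{\ell,j}\P\big([h_\ell(\bar\bx+\bg_\ell^t)]_j\ne\bar x_j\big).
\end{align*}

\begin{thm}[$\UER$ and $\BER$ with long codes]\label{thm:err}
In the setting of Theorem \ref{thm:tv},
\[
|\E\,\UER-p_{\rm U}|+\E(\UER-p_{\rm U})^2\le C\delta(d),\qquad
|\E\,\BER-p_{\rm B}|+\E(\BER-p_{\rm B})^2\le C\delta(d).
\]
If each coordinate of each $h_\ell$ depends on at most $K$ inputs, the second bound can be replaced by $C/\sqrt L$, for all $d$ and $\kappa$.
\end{thm}
\begin{proof}
Theorems \ref{thm:tv} and \ref{thm:err} are proved in Sections \ref{sec:prelim}--\ref{sec:main}.
\end{proof}

\section{Choice of denoiser}

We check (A3) for the three denoisers of \cite{LHV}. Write $\bT=\bT^t_\ell$. The \emph{marginal-MMSE denoiser} is $[\eta(\bs)]_j=\tanh(s_j/T_{jj})$. The \emph{Bayes-optimal denoiser} is $\eta(\bs)=\E[\bar\bx\mid\bar\bx+\bg_\ell^t=\bs]$. The \emph{BP denoiser} runs $\mathcal R$ rounds of the sum-product algorithm \cite{RU} from the log-likelihood ratios $2s_j/T_{jj}$. It returns $\tanh(\lambda_j/2)$, where $\lambda_j$ is the final log-likelihood ratio.

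\begin{cor}\label{cor}
Assume (A1) and (A2). Theorems \ref{thm:tv} and \ref{thm:err} hold for the marginal-MMSE denoiser. They hold for the BP denoiser, with $C$ depending also on $\mathcal R$ and on the maximum degree of the factor graph, but not on its girth. They hold for the Bayes-optimal denoiser, with $C$ depending also on $d$.
\end{cor}
\begin{proof}
For a set $\mathcal S$ of sign vectors, let $f_{\mathcal S}(\by)=\log\sum_{\bc\in\mathcal S}e^{\langle\bc,\by\rangle}$. Its partial derivatives of any fixed positive order are joint cumulants of signs, and so are bounded. Inductively, $\bT$ is diagonal with $T_{jj}\ge\sigma^2$. The Bayes-optimal denoiser is then $\nabla f_\X(\bT^{-1}\bs)$, which is smooth and symmetric, and local for the complete graph. The marginal case is immediate.

The BP check-node rule is
\[
2\tanh^{-1}\prod_j\tanh(\lambda_j/2)=f_{\mathcal S_+}(\bm\lambda/2)-f_{\mathcal S_-}(\bm\lambda/2),
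\]
where $\mathcal S_\pm$ are the sign vectors with product $\pm1$. The variable-node rule is linear. Each output is thus a composition of boundedly many maps with bounded derivatives, and involves only bits within distance $2\mathcal R$ in the factor graph. Multiplying $\bs$ by a codeword $\bc$ multiplies every message on an edge at bit $j$ by $c_j$, which gives symmetry.
\end{proof}

No restriction is placed on the final rule $h_\ell$. It may be maximum-likelihood decoding, or BP with a number of rounds that grows with $d$. Block error bounds for the memoryless SE channel thus carry over to the GMAC at an additive cost of $C\delta(d)$.

\section{Limits on the codelength}

Both ranges of $d$ are sharp already at $t=0$, where no denoiser has been applied.

\begin{thm}[Sharpness]\label{thm:sharp}
Take the i.i.d.\ design with $t=0$, and let $d,L\to\infty$ with $\sigma^2$ and $\beta=L/m$ fixed. Put $\tau^2=\sigma^2+\beta$ and fix $z>0$.
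\begin{itemize}
\item[(a)] There are codes of dual distance at least five and rate bounded away from zero, and decision rules with $p_{\rm U}\to Q(z)$, such that if $d/m\to\lambda\in(0,\infty]$, then
\[
\liminf\E\,\UER\ge Q\big(z\tau/\sqrt{\tau^2+2\lambda}\big)>Q(z).
\]
\item[(b)] For first-order Reed--Muller codes, which have dual distance four, there are decision rules with $p_{\rm U}\to Q(z)$ such that if $d^{3/2}/m\to\lambda\in(0,\infty)$, then
\[
\E\,\UER\to Q\big(z-\sqrt{3/8}\,\beta\lambda/\tau^4\big)>Q(z).
\]
\end{itemize}
\end{thm}
\begin{proof}
The constructions are in Section \ref{sec:sharp}.
\end{proof}

\section{Proofs of theorems}

\subsection{Preliminaries}\label{sec:prelim}

Put $N=m+L$. We may assume that $L$ exceeds any given constant. For a random array $Y$, write $Y\prec\epsilon$ if $\E\|Y\|^p\le C_p\epsilon^p$ for every $p\ge1$, uniformly in all indices. Such bounds can be added, multiplied and passed through conditional expectations.

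We use the following standard facts. Here $\bzeta,\bzeta'$ are independent standard Gaussian vectors, and all functions and the derivatives shown are continuous with polynomial growth.
\begin{itemize}
\item[(G1)] For any norm $|\cdot|$ and $p\ge1$, $\E|f(\bzeta)-\E f|^p\le(\pi/2)^p\,\E|\nabla f(\bzeta)\bzeta'|^p$ \cite{Pis}.
\item[(G2)] $\operatorname{Cov}(f(\bzeta),g(\bzeta))=\int_0^1\E\langle\nabla f(\bzeta_\mu),\nabla g(\bzeta)\rangle\,d\mu$, where $\bzeta_\mu=\mu\bzeta+\sqrt{1-\mu^2}\,\bzeta'$.
\item[(G3)] On the positive semidefinite cone, $\bSig\mapsto\E\varphi(\bSig^{1/2}\bzeta)$ has derivative $\frac12\E\nabla^2\varphi(\bSig^{1/2}\bzeta)$.
\item[(G4)] A centred Gaussian matrix with at most $N$ rows and columns, whose entries have joint covariance $\preceq v^2\bI$, has operator norm $\prec v\sqrt N$. In particular $\|\bA\|_\op\prec1$.
\item[(G5)] $\bzeta^\top\bM\bzeta-\tr\bM\prec\|\bM\|$ for deterministic $\bM$.
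\end{itemize}

\paragraph{A symmetric form of the decoder}
Regard channel rows $i$ and users $\ell$ as $N$ nodes, denoted $a,b$. Put $G_{i\ell}=G_{\ell i}=A_{i\ell}$ and $V_{\ell i}=V_{i\ell}$, and set $G_{ab}=V_{ab}=0$ for nodes of the same kind. Let $\bxi_i=\beps_i$ and $\bxi_\ell=\bx_\ell$. For $t'\ge0$ define
\[
F_\ell^0(\bx,\bu)=\bx,\quad
F_i^{2t'+1}(\beps,\bu)=(\bPhi_i^{t'})^{-1}(\beps+\bu),\quad
F_\ell^{2t'+2}(\bx,\bu)=\bx-\eta_{t',\ell}(\bx+\bT_\ell^{t'}\bu),
\]
and let all other $F_a^q$ be zero. The Jacobian in $\bu$ is written $\nabla F_a^q$. Consider
\begin{equation}\label{eq:sym}
\bu_a^{q+1}=\sum_bG_{ab}\bff_b^q-\bB_a^q\bff_a^{q-1},\qquad
\bff_a^q=F_a^q(\bxi_a,\bu_a^q),\qquad \bu_a^0=\bff_a^{-1}=\bm0 .
\end{equation}
Only steps $q\le2t+2$ are used. Capital letters such as $\bU^q$ and $\bF^q$ denote the matrices with these rows.

We mark by a tilde the solution of \eqref{eq:sym} with the empirical coefficients $\tilde\bB_a^q=\sum_bV_{ab}\nabla F_b^q(\bxi_b,\tilde\bu_b^q)$, or with their diagonal parts for the diagonal version. Substitution in \eqref{eq:amp1}--\eqref{eq:amp2} shows that
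\[
\bz_i^{t'}=\beps_i+\tilde\bu_i^{2t'+1},\qquad \bs_\ell^{t'}=\bx_\ell+\bT_\ell^{t'}\tilde\bu_\ell^{2t'+2}.
\]
Without a tilde, \eqref{eq:sym} is run with the deterministic coefficients $\bB_a^q$ given by $\bSig_a^0=\bm0$ and
\[
\bB_a^q=\sum_bV_{ab}\E\nabla F_b^q(\bxi_b,\bar\bu_b^q),\qquad
\bSig_a^{q+1}=\sum_bV_{ab}\E F_b^q(\bxi_b,\bar\bu_b^q)^{\otimes2}.
\]
Here $\bar\bu_b^q\sim\N(\bm0,\bSig_b^q)$ is independent of everything else. By induction, $\bSig_i^{2t'+1}=\bPhi_i^{t'}-\sigma^2\bI$ and $\bSig_\ell^{2t'+2}=\bB_\ell^{2t'+1}=(\bT_\ell^{t'})^{-1}$. All $\bB_a^q$ and $\bSig_a^q$ are diagonal and bounded, by Lemma \ref{lem:diag}.

For a set $S$ of boundedly many nodes, the \emph{$S$-system} is this recursion with the nodes of $S$ deleted and the same coefficients. Its iterates carry a superscript $S$, omitted when $S$ is empty. Conditioning on the $S$-system means conditioning on $(G_{ab},\bxi_a)_{a,b\notin S}$. The \emph{cavity field} at $a\notin S$ is
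\[
\bh_a^{q,S}=\sum_{b\notin S\cup a}G_{ab}\bff_b^{q-1,S\cup a}.
\]

An \emph{output map} $\Gamma$ at step $q$ is the family $(F_a^q)_a$. At $q=2t+1$ we also allow, for any user $\ell$, the family that vanishes on users and equals
\begin{equation}\label{eq:last}
\Gamma_i(\beps,\bu)=\bT_\ell^tF_i^{2t+1}(\beps,\bu)-\beps
\end{equation}
on channel nodes. Output maps are local and smooth, and satisfy $\Gamma_a(\bc\odot\bxi,\bc\odot\bu)=\bc\odot\Gamma_a(\bxi,\bu)$ for $\bc\in\X$. Let $\bGam^S$ have rows $\Gamma_a(\bxi_a,\bu_a^{q,S})$. For weights $0\le\omega_a\le C/N$ that are constant on blocks, set
\[
\hat\bM^S=\sum_{a\notin S}\omega_a\Gamma_a(\bxi_a,\bu_a^{q,S})^{\otimes2},\qquad
\bM=\sum_a\omega_a\E\,\Gamma_a(\bxi_a,\bar\bu_a^q)^{\otimes2}.
\]
For $\Gamma=F^{q-1}$ and $\omega_b=V_{ab}$ we have $\bM=\bSig_a^q$, and we write $\hat\bSig_a^{q,S}$ for $\hat\bM^S$. Given $\bX$, $\bxi_a$ and the $(S\cup a)$-system,
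\begin{equation}\label{eq:cond}
\bh_a^{q,S}\sim\N(\bm0,\hat\bSig_a^{q,S\cup a}).
\end{equation}

Finally, let $\bzeta$ collect the standardized entries of $\bA$ and $\bEps$. Each Jacobian $\nabla\Gamma_a$ has boundedly many nonzero entries per row and column, so its operator norm is bounded. Also $\|\dot\bG\bF\|\le\|\dot\bG\|\|\bF\|_\op$ for a perturbation $\dot\bG$. Differentiating \eqref{eq:sym} therefore gives, for every $d$,
\begin{equation}\label{eq:lip}
\|\nabla_{\bzeta}\bU^{q,S}\|_\op+\|\nabla_{\bzeta}\bGam^S\|_\op\le C(1+\|\bA\|_\op)^q\Big(1+N^{-1/2}\sum_{q'<q}\|\bF^{q',S}\|_\op\Big).
\end{equation}

\paragraph{Restriction to a set of coordinates}
Given $J\subseteq[d]$, let $J^+$ consist of the coordinates within graph distance $t+1$ of $J$, so that $|J^+|\le C|J|$. Puncture the code to $J^+$, and replace $[\eta]_j$ by zero whenever $j$ has a neighbour outside $J^+$. The new model satisfies (A1)--(A3), and $\kappa$ does not increase. The SE matrices are diagonal and row $j$ of $\eta'$ is local. Hence, by induction, all the quantities above at iteration $t'$ agree in the two models on the coordinates within distance $t+1-t'$ of $J$. This has two consequences.

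First, an entrywise estimate proved for bounded $d$ holds for all $d$, with constants independent of $d$.

Second, it suffices to prove Theorem \ref{thm:tv} for $J=[d]$. Indeed, under both laws in that theorem, the code bits outside $J^+$ are conditionally independent of the observations given the code bits in $J^+$. We may also assume that $\delta(d)$ is below any given positive constant, since otherwise the bound is trivial.

\subsection{Leave-one-out estimates}

Suppose a field $\bm\theta_b^{q'}$ is added to the update of each $\bu_b^{q',S}$. Let $\bR^{q,q',S}$ be the Jacobian of $\bU^{q,S}$ with respect to $\bm\theta^{q'}$ at zero field, with $d\times d$ blocks $\bR_{ab}^{q,q',S}$. Its operator norm is at most $C(1+\|\bA\|_\op)^q\prec1$.

\begin{lem}\label{lem:cav}
Let $d$ and $|S|$ be bounded, let $a\notin S$, and let $\Gamma$ be an output map at step $q$.
\begin{itemize}
\item[(a)] $\bu_a^{q,S}\prec1$ and $\bu_a^{q,S}-\bh_a^{q,S}\prec N^{-1/2}$.
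\item[(b)] $\bR_{aa}^{q,q',S}-\ind\{q=q'\}\bI\prec N^{-1/2}$ for $1\le q'\le q$.
\item[(c)] If $\varphi$ is $\Gamma$, $\Gamma^{\otimes2}$ or $\nabla\Gamma$, then
\begin{gather*}
\E[\varphi_a(\bxi_a,\bu_a^{q,S})-\varphi_a(\bxi_a,\bar\bu_a^q)\mid\bX]\prec N^{-1/2},\\
\sum_{b\notin S}\omega_b\varphi_b(\bxi_b,\bu_b^{q,S})-\sum_b\omega_b\E\varphi_b(\bxi_b,\bar\bu_b^q)\prec N^{-1/2}.
\end{gather*}
\item[(d)] $\bGam^S-\bGam^{S\cup a}\prec1$ on their common rows, and $\hat\bM^S-\hat\bM^{S\cup a}\prec N^{-1}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: linearization.} Run the $(S\cup a)$-system with fields $\bm\theta_b^{q'+1}=G_{ab}\bp^{q'}$, and write $\bU^q[\bp]$ and $\bGam[\bp]$ for the results. At step $q$ only $\bp=(\bp^0,\dots,\bp^{q-1})$ matters. The choice $\bp_*^{q'}=\bff_a^{q',S}$ reproduces the $S$-system away from $a$.

Let $\brho_b=\nabla_{\bp}\bu_b^q[\bm0]$. Its blocks are $\sum_{b'}\bR_{bb'}^{q,q'+1,S\cup a}G_{ab'}$. These are Gaussian given the $(S\cup a)$-system, so $\brho_b\prec N^{-1/2}$. Thus $\sum_b\|\brho_b\|^2\prec1$ and $\sum_b\|\brho_b\|^4\prec N^{-1}$.

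Let $\Xi$ denote random variables that do not depend on $\bp$ and satisfy $\Xi\prec N^{-1/2}$. We claim that, for all $\bp$,
\begin{equation}\label{eq:lin}
\|\nabla_{\bp}\bU^q[\bp]-\nabla_{\bp}\bU^q[\bm0]\|\le\Xi(1+\|\bp\|)^q,\qquad
\|\nabla_{\bp}\bGam[\bp]-\nabla_{\bp}\bGam[\bm0]\|\le\Xi(1+\|\bp\|)^{q+1}.
\end{equation}
The first bound is trivial for $q=0$. Suppose it holds at step $q$. Integrating it gives $\bu_b^q[\bp]=\bu_b^q[\bm0]+\brho_b\bp+\br_b$, where the stacked remainder has $\|\br\|\le\Xi(1+\|\bp\|)^{q+1}$. Since $\nabla\Gamma_b$ is bounded and Lipschitz, block $b$ of the second difference in \eqref{eq:lin} has norm at most
\[
C\|\nabla_{\bp}\bu_b^q[\bp]-\brho_b\|+C\big(\|\brho_b\|\|\bp\|+\|\br_b\|\big)\|\brho_b\|.
\]
Summing squares over $b$ proves the second bound. Applied to $F^q$ and $F^{q-1}$ in the derivative of \eqref{eq:sym}, it gives the first bound at step $q+1$.

\emph{Step 2: part (c).} We prove (a)--(c) by induction on $q$, for all bounded $S$ at once. At $q=0$, (a) and (b) are trivial. Assume (a) up to step $q$, and (c) at earlier steps.

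The function $\varphi$ has first and second derivatives of at most linear growth. By (a), replacing $\bu_a^{q,S}$ by $\bh_a^{q,S}$ changes $\varphi_a$ by $\prec N^{-1/2}$. By (c) at step $q-1$, the covariance in \eqref{eq:cond} differs from $\bSig_a^q$ by $\prec N^{-1/2}$. The first claim now follows from (G3). For $q=0$ it is an identity.

By (a) and \eqref{eq:lip}, the weighted sum has $\bzeta$-gradient $\prec N^{-1/2}$. By (G1) and the first claim, it is therefore within $\prec N^{-1/2}$ of $\sum_b\omega_b\E[\varphi_b(\bxi_b,\bar\bu_b^q)\mid\bX]$. This is a sum of independent terms bounded by $C/N$, and the second claim follows.

\emph{Step 3: parts (a) and (b) at step $q+1$.} Put $H^q(\bp)=\sum_bG_{ab}\bff_b^q[\bp]$. Then $H^q(\bm0)=\bh_a^{q+1,S}$ and
\begin{equation}\label{eq:H}
\bu_a^{q+1,S}=H^q(\bp_*)-\bB_a^q\bp_*^{q-1}.
\end{equation}
For $0\le q'<q$, with $\nabla F_b^q$ and $\bR$ evaluated in the $(S\cup a)$-system,
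\[
\partial_{\bp^{q'}}H^q(\bm0)=\sum_{b,b'}G_{ab}G_{ab'}\nabla F_b^q\,\bR_{bb'}^{q,q'+1}.
\]
The coefficient array is independent of $(G_{ab})_b$ and has Frobenius norm $\prec\sqrt N$. By (G5), the sum is within $\prec N^{-1/2}$ of $\sum_bV_{ab}\nabla F_b^q\bR_{bb}^{q,q'+1}$. By (b) and (c) at step $q$, this is within $\prec N^{-1/2}$ of $\ind\{q'=q-1\}\bB_a^q$. Together with \eqref{eq:lin}, we obtain for all $\bp$
\begin{equation}\label{eq:dH}
\big\|\partial_{\bp^{q'}}H^q(\bp)-\ind\{q'=q-1\}\bB_a^q\big\|\le\Xi(1+\|\bp\|)^{q+1}.
\end{equation}
By (a) at earlier steps, $\bp_*\prec1$. Integrating \eqref{eq:dH} and using \eqref{eq:H} gives $\bu_a^{q+1,S}-\bh_a^{q+1,S}\prec N^{-1/2}$. Also $\bh_a^{q+1,S}\prec1$ by \eqref{eq:cond}. This proves (a).

With fields at node $a$, identity \eqref{eq:H} holds with the extra term $\bm\theta_a^{q+1}$. The remaining dependence on these fields is through $\bp_*$, whose derivatives are $\prec1$. The chain rule and \eqref{eq:dH} give (b).

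\emph{Step 4: part (d).} By \eqref{eq:lin},
\[
\bDel:=\bGam[\bp_*]-\bGam[\bm0]=\nabla_{\bp}\bGam[\bm0]\,\bp_*+\br',\qquad \br'\prec N^{-1/2}.
\]
In particular $\bDel\prec1$. Expand $\hat\bM^S-\hat\bM^{S\cup a}$. The term of node $a$ and the term quadratic in $\bDel$ are $\prec N^{-1}$. So are the cross terms between $\bGam[\bm0]\prec\sqrt N$ and $\br'$, since the weights are $O(1/N)$. The remaining terms are entries of $\bp_*$ multiplied by sums of the form
\[
\sum_b\omega_b\,\Gamma_{bj}[\bm0]\,\nabla_{\bp}\Gamma_{bj'}[\bm0].
\]
Such a sum is linear in $(G_{ab})_b$. Its coefficients are determined by the $(S\cup a)$-system and have norm $\prec N^{-1/2}$. The sum is therefore $\prec N^{-1}$.
\end{proof}

We now return to the actual decoder. For $\ell\in U$, define
\[
\bv_\ell=\sum_iA_{i\ell}\big(\bT_\ell^t\bff_i^{2t+1,U}-\beps_i\big).
\]
Let $\bJ_{\ell\ell'}$ be the Jacobian at $\bw=\bm0$ of $\bs_\ell^t$ under the perturbation $\bEps\mapsto\bEps+\ba_{\ell'}\bw^\top$, $\bw\in\R^d$.

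\begin{lem}\label{lem:tag}
For all $d$ and all $\ell,\ell'\in U$,
\[
\E\|\bs_\ell^t-\bx_\ell-\bEps^\top\ba_\ell-\bv_\ell\|^2+\E\|\bJ_{\ell\ell'}-\ind\{\ell=\ell'\}\bI\|^2\le Cd/N .
\]
\end{lem}
\begin{proof}
By locality, each row of $\bJ_{\ell\ell'}$ is supported on a fixed bounded set. By restriction we may thus take $d$ bounded.

First replace $\bs_\ell^t$ by $\bx_\ell+\bT_\ell^t\bu_\ell^{2t+2}$. By Lemma \ref{lem:cav}(a), $\bu_\ell^{2t+2}$ is within $\prec N^{-1/2}$ of $\sum_iA_{i\ell}\bff_i^{2t+1,\{\ell\}}$. Changing $\{\ell\}$ to $U$ costs $\prec N^{-1/2}$, by Lemma \ref{lem:cav}(d) and because both systems are independent of $\ba_\ell$. This bounds the first term.

Channel nodes see $\beps_i$ only through $\beps_i+\bu_i$. So, with $a=\ell$ and $S=\emptyset$, the perturbation $\ba_\ell\bw^\top$ adds $\bw$ to every even-indexed argument of $H^{2t+1}$ in \eqref{eq:H}. It also changes $\bp_*$, with derivative $\prec1$. By \eqref{eq:dH}, the derivative of $\bu_\ell^{2t+2}$ is within $\prec N^{-1/2}$ of $\bB_\ell^{2t+1}=(\bT_\ell^t)^{-1}$. This bounds the second term when $\ell=\ell'$.

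To pass to the actual decoder, we show by induction that
\begin{equation}\label{eq:emp}
\tilde\bU^q-\bU^q\prec1,\qquad\nabla_{\bEps}\tilde\bU^q-\nabla_{\bEps}\bU^q\prec1,
\end{equation}
both in Frobenius norm. Assume this up to step $q$. Since $\|\nabla_{\bEps}\bU^q\|_\op\prec1$ and $\nabla F_b^q$ is bounded and Lipschitz, \eqref{eq:emp} also holds with $\bF$ in place of $\bU$. Moreover $\|\nabla_{\bEps}\tilde\bU^q\|_\op\prec1$.

Lemma \ref{lem:cav}(c) and \eqref{eq:emp} give $\tilde\bB_a^q-\bB_a^q\prec N^{-1/2}$. This remains true for the diagonal version because $\bB_a^q$ is diagonal. The bound on $\nabla^2F_b^q$ gives $\nabla_{\bEps}\tilde\bB_a^q\prec N^{-1/2}$. Both estimates hold for the maximum over $a$, as there are boundedly many blocks. Now subtract the two recursions \eqref{eq:sym}, and subtract their derivatives. The differences of $\bF$ and of $\nabla_{\bEps}\bF$ are multiplied by operators of norm $\prec1$. The two quantities of size $N^{-1/2}$ multiply arrays of Frobenius norm $\prec\sqrt N$. This proves \eqref{eq:emp} at step $q+1$.

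The array $(\bJ_{\ell\ell'})_{\ell,\ell'\in[L]}$ is obtained from the user rows of $\nabla_{\bEps}\tilde\bU^{2t+2}$ by multiplying by $\bA\otimes\bI$ and by the matrices $\bT_\ell^t$. It is therefore within Frobenius distance $\prec1$ of its counterpart without tildes. Users in a block are exchangeable, so removing the tildes changes $\bs_\ell^t$ and $\bJ_{\ell\ell}$ by at most $C/N$ in mean square. Finally, the array has operator norm $\prec1$, so $\sum_{\ell,\ell'}\E\|\bJ_{\ell\ell'}\|^2\le CN$. Exchangeability of pairs gives $\E\|\bJ_{\ell\ell'}\|^2\le C/N$ for $\ell\ne\ell'$.
\end{proof}

\subsection{Averaging the conditional covariance}

In this subsection $d$ may be large, and $\delta(d)$ is below a small constant.

\begin{lem}\label{lem:X}
$\|\bX\|_\op\prec\sqrt N$.
\end{lem}
\begin{proof}
We first show that $\P(\|\bX\|_\op^2>CL)\le1/2$. This is trivial for $d=1$. We use \cite[Theorem 1]{Tik}. For $L\ge2d$ i.i.d.\ centred isotropic vectors in $\R^d$ whose unit projections have fourth moments at most $B$, it implies
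\[
\Big\|\sum_\ell\bx_\ell^{\otimes2}\Big\|_\op\le C_B\big(L+\max_\ell\|\bx_\ell\|^2\big)
\]
with probability at least $1-1/d$. By \eqref{eq:kappa} we can take $B=1+2\kappa$, which settles the case $\kappa\le K$. Otherwise $d^{3/2}\le L$, and we use the matrix Chernoff bound $\E\|\bX\|_\op^2\le2L+d\log d$ \cite[Theorem 5.1.1]{Tro}.

Now reveal the rows in order, and close a batch as soon as its sum of $\bx_\ell^{\otimes2}$ has operator norm above $CL$. Every batch has norm at most $CL+d$. Given the closed batches, another one closes with probability at most $1/2$. Hence $\P(\|\bX\|_\op^2>j(CL+d))\le2^{-j}$ for all $j\ge1$.
\end{proof}

\begin{lem}\label{lem:gram}
For every output map and choice of weights, the following hold.
\begin{itemize}
\item[(a)] $\|\bGam\|_\op\prec\sqrt N$ and $\|\nabla_{\bzeta}\hat\bM\|_\op\prec N^{-1/2}$.
\item[(b)] There are deterministic symmetric matrices $\bP_\ell$, with entries bounded by $C$, such that
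\[
\E[\hat\bM\mid\bX]-\bM-\frac1N\sum_\ell\bP_\ell\odot(\bx_\ell^{\otimes2}-\bI)\prec\sqrt{d/N}.
\]
\end{itemize}
\end{lem}
\begin{proof}
(a) Use induction on $q$. The claim at earlier steps and \eqref{eq:lip} give $\|\nabla_{\bzeta}\bGam\|_\op\prec1$. Apply (G1) with the operator norm, and then (G4), to get $\|\bGam-\E[\bGam\mid\bX]\|_\op\prec\sqrt N$.

By Lemma \ref{lem:cav}(c), used entrywise, $\E[\bGam\mid\bX]$ is within Frobenius distance $\prec\sqrt d$ of the matrix with rows $\E[\Gamma_a(\bxi_a,\bar\bu_a^q)\mid\bX]$. By symmetry these rows vanish at channel nodes and equal $\bx_\ell\odot\E\Gamma_\ell(\bm1,\bar\bu_\ell^q)$ at users. The second factor has bounded entries and is constant on blocks. That matrix thus has operator norm at most $C\|\bX\|_\op$, and Lemma \ref{lem:X} gives the first claim. The second follows from
\[
\|\nabla_{\bzeta}\hat\bM\|_\op\le CN^{-1}\|\bGam\|_\op\|\nabla_{\bzeta}\bGam\|_\op .
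\]

(b) For $q=0$ the expansion is exact. Let $q\ge1$, and let $\bGam^\circ$ have rows $\Gamma_a(\bxi_a,\bh_a^q)$. By Lemma \ref{lem:cav}(a), $\bGam-\bGam^\circ\prec\sqrt d$. Replacing $\bGam$ by $\bGam^\circ$ therefore changes $\hat\bM$ by at most
\[
CN^{-1}\big(\|\bGam\|_\op\|\bGam-\bGam^\circ\|+\|\bGam-\bGam^\circ\|^2\big)\prec\sqrt{d/N}.
\]
All further errors will be $\prec N^{-1}$ per entry, and so $\prec d/N$ in total.

Each entry of $\Gamma_a^{\otimes2}$ involves boundedly many coordinates. Use \eqref{eq:cond}, apply (G3) twice, and use Lemma \ref{lem:cav}(c). Given $\bxi_a$ and the $\{a\}$-system, the mean of $\Gamma_a(\bxi_a,\bh_a^q)^{\otimes2}$ is then
\[
\Pi_a(\bxi_a)+\Lambda_a(\bxi_a)\big[\hat\bSig_a^{q,\{a\}}-\bSig_a^q\big],
\]
up to $\prec N^{-1}$ per entry. Here $\Pi_a(\bxi)=\E\Gamma_a(\bxi,\bar\bu_a^q)^{\otimes2}$, and $\Lambda_a(\bxi)$ is the linear map on matrices with coefficients
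\[
[\Lambda_a(\bxi)]_{jj'}^{ee'}=\tfrac12\,\E\,\partial_{u_e}\partial_{u_{e'}}(\Gamma_{aj}\Gamma_{aj'})(\bxi,\bar\bu_a^q).
\]

Take the expectation given $\bX$. At a channel node, $\bxi_a$ is independent of the $\{a\}$-system, so $\Pi_a$ and $\Lambda_a$ become their means $\bar\Pi_a$ and $\bar\Lambda_a$. By Lemma \ref{lem:cav}(d), we can replace $\hat\bSig_a^{q,\{a\}}$ by $\hat\bSig_a^q$. The matrix $\bDel_a=\E[\hat\bSig_a^q\mid\bX]-\bSig_a^q$ is constant on blocks and has entries $\prec N^{-1/2}$. Over a block of users, each coefficient of $\sum_\ell\omega_\ell(\Lambda_\ell(\bx_\ell)-\bar\Lambda_\ell)$ is $\prec N^{-1/2}$, by independence. So $\Lambda_\ell$ can also be replaced by its mean. We obtain
\begin{equation}\label{eq:rec}
\E[\hat\bM\mid\bX]-\bM-\sum_\ell\omega_\ell\big(\Pi_\ell(\bx_\ell)-\bar\Pi_\ell\big)-\sum_a\omega_a\bar\Lambda_a[\bDel_a]\prec\sqrt{d/N}.
\end{equation}

By symmetry, $\Pi_\ell(\bx)=\Pi_\ell(\bm1)\odot\bx^{\otimes2}$, so the first sum has the required form. Also by symmetry, $[\bar\Lambda_a]_{jj'}^{ee'}$ vanishes unless $x_ex_{e'}=x_jx_{j'}$ on $\X$. By locality, it vanishes unless $e$ and $e'$ lie in $\{j,j'\}$ or among its neighbours. Each $(j,j')$ thus meets boundedly many $(e,e')$. Conversely, given $(e,e')$, one of $j,j'$ is equal or adjacent to $e$, and the other is then determined by (A2). Hence $\bar\Lambda_a$ is a bounded operator for the Frobenius norm.

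Whenever the coefficient is nonzero, entries $(e,e')$ and $(j,j')$ of $\bx^{\otimes2}-\bI$ agree for all $\bx\in\X$. So $\bar\Lambda_a$ maps $\bP\odot(\bx^{\otimes2}-\bI)$ to $\bP'\odot(\bx^{\otimes2}-\bI)$, where $\bP'=\bar\Lambda_a[\bP]$ has bounded entries if $\bP$ does. Inserting the induction hypothesis for $\bDel_a$ in \eqref{eq:rec} completes the proof.
\end{proof}

\begin{lem}\label{lem:mix}
Let $\bv=(\bv_\ell)_{\ell\in U}$, and let $\bw'\sim\N(\bm0,\sigma^2\bI_{|U|d})$ be independent of everything else. Then $\bv+\bw'$ is independent of $(\bx_\ell)_{\ell\in U}$, and
\[
d_{\rm TV}\big(\bv+\bw',(\bg_\ell^t)_{\ell\in U}\big)\le C\big(\sqrt{d/N}+\sqrt\kappa\,d/N\big).
\]
\end{lem}
\begin{proof}
Independence is clear from the definition of $\bv$. Given the $U$-system, the $\bv_\ell$ are independent centred Gaussians. Their covariances are the matrices $\hat\bM_\ell^U$ for the output map \eqref{eq:last} and the weights $\omega_i=V_{i\ell}$. The corresponding deterministic matrix is
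\[
\bM_\ell=\sum_iV_{i\ell}\big[\bT_\ell^t(\bPhi_i^t)^{-1}\bT_\ell^t-2\sigma^2\bT_\ell^t(\bPhi_i^t)^{-1}+\sigma^2\bI\big]=\bT_\ell^t-\sigma^2\bI .
\]
Form the block diagonal matrices $\hat\bQ^S=\sigma^2\bI+\bigoplus_{\ell\in U}\hat\bM_\ell^S$ and $\bQ_0=\bigoplus_{\ell\in U}\bT_\ell^t$. Fix a Borel set $B$, and let $\psi(\bQ)$ be its probability under $\N(\bm0,\bQ)$. We must bound $|\E\psi(\hat\bQ^U)-\psi(\bQ_0)|$.

Let $\phi$ be the convolution of $\ind_B$ with $\N(\bm0,\sigma^2\bI/4)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^j\phi\|\le\sqrt{j!}\,(2/\sigma)^j$ everywhere. On the convex set $\{\bQ\succeq\sigma^2\bI/3\}$, $\psi(\bQ)$ is the mean of $\phi$ under $\N(\bm0,\bQ-\sigma^2\bI/4)$. On that set, (G3) gives
\begin{equation}\label{eq:psi}
\|\nabla\psi\|\le C,\qquad\|\nabla^2\psi\|\le C .
\end{equation}
Both are Frobenius norms, and the constants do not depend on $d$. By Lemma \ref{lem:cav}(d), replacing $\hat\bQ^U$ by $\hat\bQ$ costs at most $Cd/N$.

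\emph{Averaging over signatures and noise.} Condition on $\bX$. Put $\bar\bQ=\E[\hat\bQ\mid\bX]$ and $f(\bzeta)=\hat\bQ-\bar\bQ$. Write $\psi(\hat\bQ)-\psi(\bar\bQ)=\int_0^1\langle f,\nabla\psi(\bar\bQ+\lambda f)\rangle\,d\lambda$. Since $f$ is centred, (G2) shows that the mean of this difference is
\[
\int_0^1\!\!\int_0^1\lambda\,\E\big\langle\nabla f(\bzeta_\mu)\nabla f(\bzeta)^\top,\ \nabla^2\psi(\bar\bQ+\lambda f(\bzeta))\big\rangle\,d\mu\,d\lambda .
\]
The first matrix in the inner product has $(|U|d)^2$ rows. Its operator norm is $\prec N^{-1}$ by Lemma \ref{lem:gram}(a), so its Frobenius norm is $\prec d/N$. By \eqref{eq:psi}, $|\E\psi(\hat\bQ)-\E\psi(\bar\bQ)|\le Cd/N$.

\emph{Averaging over codewords.} By Lemma \ref{lem:gram}(b), $\bar\bQ=\bQ_L+\bm Z$, where $\bm Z\prec\sqrt{d/N}$ and $\bQ_\ell=\bQ_0+\sum_{\ell'\le\ell}\bDel_{\ell'}$. The increments are independent, centred and symmetric. By \eqref{eq:kappa},
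\begin{equation}\label{eq:incr}
\|\bDel_\ell\|\le Cd/N,\qquad\E\langle\bm D,\bDel_\ell\rangle^2\le C\kappa\|\bm D\|^2/N^2\quad\text{for all }\bm D.
\end{equation}
Let $\ell_*$ be the first $\ell$ with $\lambda_{\min}(\bQ_\ell)<\sigma^2/2$. The process $(\sigma^2-\lambda_{\min}(\bQ_\ell))_+$ is a submartingale. Its final value is at most $\|\bm Z\|$, because $\bar\bQ\succeq\sigma^2\bI$. Doob's inequality gives $\P(\ell_*\le L)\le C\sqrt{d/N}$. Since $d/N$ is small, the stopped process stays above $\sigma^2\bI/3$. By \eqref{eq:psi},
\[
|\E\psi(\bar\bQ)-\E\psi(\bQ_{\ell_*\wedge L})|\le C\sqrt{d/N}.
\]

It remains to bound one step from a fixed $\bQ\succeq\sigma^2\bI/2$. Put $\bQ'=\bQ-\sigma^2\bI/4$, and let $\pi_\lambda$ be the density of $\N(\bm0,\bQ'+\lambda\bDel_\ell)$. Since $\E\bDel_\ell=\bm0$, (G3) gives
\[
\E\psi(\bQ+\bDel_\ell)-\psi(\bQ)=\frac12\int_0^1\!\!\int\E\big[\langle\bDel_\ell,\nabla^2\phi(\by)\rangle\,(\pi_\lambda(\by)-\pi_0(\by))\big]\,d\by\,d\lambda .
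\]
With $\bm D=\bQ'^{-1/2}\bDel_\ell\bQ'^{-1/2}$, which is small in norm, a Gaussian integral gives
\[
\int\frac{(\pi_\lambda-\pi_0)^2}{\pi_0}=\det(\bI-\lambda^2\bm D^2)^{-1/2}-1\le C(d/N)^2 .
\]
By Cauchy--Schwarz and \eqref{eq:incr}, one step changes the mean of $\psi$ by at most $C(\sqrt\kappa/N)(d/N)$. Summing over the at most $L$ steps of the stopped process completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:tv} and \ref{thm:err}}\label{sec:main}

We need one more lemma. The injectivity argument in its proof is adapted from \cite{ABT}.

\begin{lem}\label{lem:sob}
Let $\bw\sim\N(\bm0,\bI_D)$, and let $f:\R^D\to\R^D$ be $C^1$, with $f$ and $\nabla f$ of polynomial growth. If $\E f(\bw)=\bm0$ and $\E\|\nabla f(\bw)\|^2\le\epsilon^2$, then $d_{\rm TV}(\bw+f(\bw),\bw)\le C_0\epsilon$ for an absolute constant $C_0$.
\end{lem}
\begin{proof}
Assume $\epsilon\le1$. Let $P_sf(\bx)=\E f(e^{-s}\bx+\sqrt{1-e^{-2s}}\,\bw)$, and define
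\[
g_1=\Big(\int_0^\infty\|\partial_sP_sf\|^2ds\Big)^{1/2},\qquad g_2=\sup_{s\ge0}\big(P_s\|\nabla f\|^{3/2}\big)^{2/3}.
\]
The Hermite expansion gives $\E g_1^2=\frac12\E\|\nabla f\|^2$. For a symmetric Markov semigroup and $p>1$, the operator $g\mapsto\sup_s|P_sg|$ is bounded on $L^p$ by a constant depending only on $p$ \cite[Chapter III]{Ste}. With $p=4/3$ this gives $\E g_2^2=O(\epsilon^2)$.

Take $\bx\ne\by$ and $s=\|\bx-\by\|^2$. By Cauchy--Schwarz, $\|f-P_sf\|\le\sqrt s\,g_1$ pointwise. For $\bz$ on the segment from $\bx$ to $\by$, the likelihood ratio of the kernel $P_s(\bz,\cdot)$ to $P_s(\bx,\cdot)$ has $L^3$ norm $\exp(\|\bz-\bx\|^2/(e^{2s}-1))\le2$. H\"older's inequality gives $\|\nabla P_sf(\bz)\|\le P_s\|\nabla f\|(\bz)\le2g_2(\bx)$. Therefore
\[
\|f(\bx)-f(\by)\|\le\big(g_1(\bx)+g_1(\by)+2g_2(\bx)\big)\|\bx-\by\| .
\]
So $\bx\mapsto\bx+f(\bx)$ is injective on $\Omega=\{g_1\le1/5,\ g_2\le1/5\}$. Also $\P(\Omega^c)=O(\epsilon^2)$, and $\|\nabla f\|\le1/5$ on $\Omega$.

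Put $\Lambda=\det(\bI+\nabla f)\exp(-\langle\bw,f\rangle-\|f\|^2/2)$. For a Borel set $B$, a change of variables on $\Omega$ gives $\P(\bw\in B)\ge\E[\ind_\Omega\Lambda\,\ind\{\bw+f\in B\}]$. Hence
\[
\P(\bw+f\in B)-\P(\bw\in B)\le\P(\Omega^c)+\E\,\ind_\Omega(1-\Lambda)_+ .
\]
On $\Omega$ we have $\log\det(\bI+\nabla f)\ge\tr\nabla f-\|\nabla f\|^2$, and so
\[
1-\Lambda\le-\log\Lambda\le|\langle\bw,f\rangle-\tr\nabla f|+\|f\|^2/2+\|\nabla f\|^2 .
\]
The Gaussian Poincar\'e inequality gives $\E\|f\|^2\le\epsilon^2$. Integration by parts gives
\[
\E(\langle\bw,f\rangle-\tr\nabla f)^2=\E\|f\|^2+\E\tr[(\nabla f)^2]\le2\epsilon^2 .
\]
These bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
By Section \ref{sec:prelim}, take $J=[d]$ and $\delta(d)$ small. Let $\bA_U$ hold the signatures of the users in $U$, and put $\bm H=(\bA_U^\top\bA_U)^{1/2}$. This matrix is almost surely invertible, and $\E\|\bm H^2-\bI\|^2\le C/N$. The event $\mathcal A=\{\|\bm H^2-\bI\|\le1/2\}$ thus fails with probability at most $C/N$. On $\mathcal A$ we have $\|\bm H^{\pm1}-\bI\|\le C\|\bm H^2-\bI\|$.

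Decompose the noise as
\[
\bEps=\bEps_\perp+\bA_U\bm H^{-1}\bw,\qquad\bw=\bm H^{-1}\bA_U^\top\bEps\in\R^{|U|\times d}.
\]
The entries of $\bw$ are i.i.d.\ $\N(0,\sigma^2)$ and independent of $\mathcal F=\sigma(\bA,\bX,\bEps_\perp)$. Put $\be=(\bs_\ell^t-\bx_\ell)_{\ell\in U}$, $\bar\be=\E[\be\mid\mathcal F]$ and $f=\be-\bar\be-\bw$. Given $\mathcal F$, $f$ is a centred function of $\bw$ with Jacobian
\[
\nabla f=(\bJ_{\ell\ell'})_{\ell,\ell'\in U}\,(\bm H^{-1}\otimes\bI)-\bI .
\]
By Lemma \ref{lem:tag}, $\E\ind_{\mathcal A}\|\nabla f\|^2\le Cd/N$. Apply Lemma \ref{lem:sob} conditionally on $\mathcal F$, after scaling by $\sigma$. Writing $\bx_U=(\bx_\ell)_{\ell\in U}$, we obtain
\[
d_{\rm TV}\big((\bx_U,\be),(\bx_U,\bar\be+\bw)\big)\le C\sqrt{d/N}.
\]
The second pair has the same law as $(\bx_U,\bar\be+\bw')$, with $\bw'$ as in Lemma \ref{lem:mix}. Next,
\[
\bar\be-\bv=(\be-\bA_U^\top\bEps-\bv)+(\bm H-\bI)\bw-f .
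\]
Lemma \ref{lem:tag} and the Poincar\'e inequality give $\E\ind_{\mathcal A}\|\bar\be-\bv\|\le C\sqrt{d/N}$. Gaussians with covariance $\sigma^2\bI$ and means $\bar\be$ and $\bv$ are within $\|\bar\be-\bv\|/\sigma$ in total variation. So $\bar\be+\bw'$ can be replaced by $\bv+\bw'$ at a further cost of $C\sqrt{d/N}$. Lemma \ref{lem:mix} completes the proof, since $\sqrt\kappa\,d/N\le C\delta(d)$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Let $I_\ell$ be the error indicator of user $\ell$ minus its SE probability. Theorem \ref{thm:tv} with one and two users gives $|\E I_\ell|\le C\delta(d)$, and $|\E I_\ell I_{\ell'}|\le C\delta(d)$ for $\ell\ne\ell'$. The terms with $\ell=\ell'$ contribute at most $1/L$ to $\E(L^{-1}\sum_\ell I_\ell)^2$. This proves the $\UER$ bound. The same argument applies to the indicators of individual bit errors. For local decision rules, a pair of these involves a set $J$ of at most $2K$ coordinates, and $\delta(2K)\le C/\sqrt L$.
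\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Here $\bT_\ell^0=\tau^2\bI$. All users have the same error probability, and
\[
\bs_1^0=\|\ba_1\|^2\bx_1+\sum_{\ell>1}\langle\ba_\ell,\ba_1\rangle\bx_\ell+\bEps^\top\ba_1 .
\]
Both rules below output $\bm0$ when they declare a decoding failure.

(a) Let $k=\lfloor d/(10\max(1,\tau^2))\rfloor$, and draw a uniformly random generator matrix. By the Gilbert--Varshamov union bound, the code has dimension $k$ and minimum distance at least $d/4$ with probability tending to one. The probability of a nonzero dual codeword of weight at most four is $O(d^42^{-k})$. Fix codes with this minimum distance and with dual distance at least five.

The rule outputs the codeword $\bx$ with $\langle\bx,\bs\rangle\ge d-z\tau\sqrt d$ if there is exactly one, and fails otherwise. On the SE channel, the transmitted codeword misses the threshold with probability $Q(z)$. For large $d$, some other codeword meets it with probability at most $2^ke^{-d/(9\tau^2)}$, which tends to zero. Thus $p_{\rm U}\to Q(z)$.

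Given $\ba_1$ and $\bX$, the variable $(\langle\bx_1,\bs_1^0\rangle-d)/\sqrt d$ is Gaussian with mean $\sqrt d(\|\ba_1\|^2-1)$ and variance
\[
\|\ba_1\|^2\Big(\sigma^2+\frac1m\sum_{\ell>1}\frac{\langle\bx_\ell,\bx_1\rangle^2}d\Big).
\]
The summands are i.i.d.\ with mean one, and by \eqref{eq:kappa} their variance is at most two. So the displayed quantity tends to $\tau^2$ in probability. The mean is $\sqrt{2d/m}$ times an asymptotically standard normal variable. The transmitted codeword therefore misses the threshold with limiting probability $Q(z\tau/\sqrt{\tau^2+2\lambda})$.

(b) In the orthonormal Hadamard basis, the codewords are the basis vectors multiplied by $\pm\sqrt d$. Let $\tilde s_j$ be the coordinates of $\bs$ in this basis, and let $j_*$ maximize $|\tilde s_j|$. With $H_4(x)=x^4-6x^2+3$, put
\[
\Theta=\frac1{\sqrt{24d}}\sum_{j\ne j_*}H_4(\tilde s_j/\tau).
\]
The rule outputs the nearest codeword if $\Theta\le z$, and fails otherwise. On the SE channel the nearest codeword is correct with probability tending to one, and $\Theta$ is asymptotically standard normal. Thus $p_{\rm U}\to Q(z)$.

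Let $N_j$ count the users $\ell>1$ whose codeword lies on basis vector $j$. Given $\ba_1$ and $\bX$, the coordinates of $\bs_1^0-\|\ba_1\|^2\bx_1$ are independent centred Gaussians, with variances
\[
\tau^2(1+e_j):=\|\ba_1\|^2(\sigma^2+dN_j/m).
\]
Since $L/d\asymp\sqrt d$, the Chernoff bound gives $\max_j|e_j|\to0$ in probability. The nearest codeword is therefore again correct with probability tending to one.

Pearson's statistic for the counts $N_j$ has mean $d-1$ and variance at most $2d$. Hence $L^{-1}\sum_j(N_j-\E N_j)^2\to1$ in probability. Since $\|\ba_1\|^2-1\prec m^{-1/2}$, it follows that $d^{-1/2}\sum_je_j^2\to\beta\lambda/\tau^4$ in probability. Away from the transmitted coordinate, $H_4(\tilde s_j/\tau)$ has conditional mean $3e_j^2$ and conditional variance $24+o(1)$, uniformly in $j$. By Lyapunov's central limit theorem, $\Theta$ converges in law to $\N(\sqrt{3/8}\,\beta\lambda/\tau^4,1)$. This proves the claim. \qed

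\section{Discussion and future directions}

Under (A1)--(A3), a fixed number of AMP iterations turns the GMAC into memoryless Gaussian channels that are asymptotically independent for any bounded set of users. For codes of dual distance at least five this holds for whole codewords when $d=o(L)$. At a fixed code rate, that corresponds to payloads of $o(\sqrt n)$ bits.

We have shown that the ranges of $d$ are sharp, but not that the rate $\sqrt{d/L}$ is. The constants are not explicit, so the theorems give no numerical guarantee at the sizes simulated in \cite{LHV}. Theorem \ref{thm:sharp} concerns particular decision rules at $t=0$, and other rules may follow SE further. Its first part traces the failure at $d\asymp L$ to the fluctuation of a user's own signature energy. Finding the corrected single-user channel in that regime for $t\ge1$ is a natural next problem.

Our proof also uses locality and a fixed number of iterations. The Bayes-optimal denoiser of a long code, and a number of iterations or a coupling length that grows with $L$, are not covered.

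\end{document}
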